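\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Information curves\\ of Fokker-Planck channels in equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which functions of time arise as the mutual information between the input and output of a Fokker-Planck channel in equilibrium, that is, a reversible elliptic diffusion with smooth time-independent coefficients started from its stationary law. In every dimension $d\ge3$, a $C^2$ function on a compact interval of positive times arises exactly if and only if it is positive, its first derivative is negative, and its second derivative is positive. The channel we construct has additive noise and a smooth gradient drift, which need not be globally Lipschitz. In equilibrium, the alternation of signs conjectured by Wibisono, Jog, and Loh therefore holds to second order and no further. Three dimensions are needed for the characterization. For $d\le2$ we show that, on a bounded time window, mutual information is completely monotone up to an error logarithmic in its value at an earlier time.
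\end{abstract}

\section{Introduction}

A noisy system forgets its initial state, and the rate at which it does so is an estimation-theoretic quantity. For the Gaussian channel this is the content of De Bruijn's identity~\cite{Sta59} and the I-MMSE relation~\cite{GSV05}. Wibisono, Jog, and Loh~\cite{WJL17} extended these identities to channels defined by a stochastic differential equation (SDE). They showed that $I(X_0;X_t)$ decreases at a rate equal to half of a mutual Fisher information. Guided by results of Costa~\cite{Cos85} and Cheng and Geng~\cite{CG15} on entropy along the heat flow, they suggested that $I(X_0;X_t)$ is convex in $t$, and conjectured that its higher derivatives alternate in sign for general SDEs.

Later work showed that the input matters. Wibisono and Jog~\cite{WJ18a,WJ18b} proved convexity along the heat and Ornstein-Uhlenbeck flows under log-concavity assumptions, and showed that it fails at small times for discrete inputs. Zou et al.~\cite{Zou25} extended the positive results to a class of Langevin diffusions. For entropy along the heat flow, Gu and Sellke~\cite{GS26} found an input for which the fifth derivative has the wrong sign, and Zou et al.~\cite{Zou26a,Zou26b} gave further counterexamples. All of these counterexamples use a Gaussian channel with a nonstationary input.

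The conjecture looks much more plausible for a reversible channel started from its stationary law. Mutual information is then always convex~\cite[Ch.~4, Problems]{CT06}. Its $\chi^2$ analog has alternating derivatives of all orders, and so does mutual information itself for the Ornstein-Uhlenbeck channel. In discrete time, Szpankowski and Vaccaro~\cite{SV27} use the same property as a structural hypothesis, noting that it holds for finite reversible chains in the quadratic approximation.

We show that in dimension $d\ge3$ there is no constraint beyond second order, even in equilibrium. A $C^2$ function $f$ on a compact interval of positive times equals the mutual information of such a channel if and only if $f>0$, $f'<0$, and $f''>0$. In particular, the higher derivatives at a given time can take arbitrary values, and the third derivative need not exist. Exact realization uses a smooth drift that need not be globally Lipschitz, but the conjectured sign already fails at third order with a Lipschitz drift. We also prove that the threshold $d=3$ is sharp. In dimensions one and two, on a bounded time window, mutual information is determined up to a logarithmic error by the least informative point that the trajectory visits. This forces the conjectured signs to hold approximately.

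Several of our tools are borrowed. Imitating a graph by wells and thin tubes follows Colin de Verdi\`ere~\cite{CdV87}, who prescribed finitely many eigenvalues of a Laplacian in dimension at least three. The graphs we imitate are the polynomial expanders of~\cite{AGHP92,RVW02}, on which entropy grows linearly until it saturates, as it does on Ramanujan graphs~\cite{LP16}. Teyssier~\cite{Tey25} proved a realization theorem in a similar spirit for limiting total variation profiles of Markov chains. Our planar argument adapts the probabilistic proof of the crossing lemma~\cite{ACNS82,AZ}. Intersections of planar paths were used earlier to bound eigenvalues~\cite{BLR10} and to characterize the Liouville property~\cite{BCG12}.

Section~\ref{SecSetup} fixes the setting, Section~\ref{SecMain} states the results, and Section~\ref{SecDiscussion} lists what remains open. All proofs are in the appendices.

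\section{Background and problem setup}
\label{SecSetup}

\subsection{Channels in equilibrium}

A \emph{Fokker-Planck channel} on $\R^d$ maps $X_0$ to the solution $X_t$ of
\begin{equation}\label{Eq:SDE}
dX_t=a(X_t)\,dt+\sigma(X_t)\,dW_t .
\end{equation}
We assume that $a$ and $\sigma$ are smooth, that $\sigma\sigma^\top$ is positive definite at every point, and that solutions do not explode. The coefficients do not depend on time, since otherwise a change of clock could reshape any information curve. The transition density $p_t(y\,|\,x)$ is smooth and positive for $t>0$.

The channel is \emph{in equilibrium} if $X_0$ has a smooth positive density $\nu$ for which
\[
k_t(x,y)=\frac{p_t(y\,|\,x)}{\nu(y)}
\]
is symmetric in $x$ and $y$. The process is then stationary and reversible, and its transition operators $P_t$ form a self-adjoint semigroup on $L^2(\nu)$. Its \emph{information curve} is
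\[
I(t)=I(X_0;X_t)=\iint\Lambda(k_t)\,d\nu\,d\nu,\qquad \Lambda(u)=u\log u .
\]
Logarithms are natural. We define the information curve $I_Y$ of a stationary reversible continuous-time Markov chain $Y$ on a finite set in the same way, and call such a $Y$ a \emph{finite chain}. Each of its transition probabilities is positive for all $t>0$ or identically zero, so $I_Y$ is smooth on $(0,\infty)$.

For a smooth positive probability density $\nu$, the \emph{Langevin channel}
\begin{equation}\label{Eq:Langevin}
dX_t=\nabla\log\nu(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim\nu,
\end{equation}
is in equilibrium and has Dirichlet form $\int|\nabla u|^2d\nu$. It does not explode, because $\R^d$ is complete and $\nu$ has finite mass~\cite[Ch.~11]{Gri09}. We write $I_\nu$ for its information curve. We call $\nu$ \emph{tame} if it equals a multiple of a Gaussian density outside a compact set. The drift is then globally Lipschitz.

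\subsection{Alternating signs}

We call $F$ \emph{completely monotone} if $F(t)=\int_{[0,\infty)}e^{-\lambda t}\mu(d\lambda)$ for a positive measure $\mu$. By Bernstein's theorem, a finite function on $(0,\infty)$ has this form exactly when $(-1)^nF^{(n)}\ge0$ for all $n\ge0$. For example, the Ornstein-Uhlenbeck channel, with $\nu=\mathcal N(0,\alpha^{-1}\mathrm{Id})$ in~\eqref{Eq:Langevin}, has
\begin{equation}\label{Eq:OU}
I_\nu(t)=-\frac d2\log(1-e^{-2\alpha t})=\frac d2\sum_{n\ge1}\frac{e^{-2n\alpha t}}{n}.
\end{equation}

For a general channel in equilibrium, the signs are correct up to second order. The convexity in the next lemma is the classical fact cited in the introduction. We need a strict form of it.

\begin{lemma}\label{Lem:Convex} [Proof in Appendix~\ref{AppConvex}]
Suppose that a channel in equilibrium has $I(t_0)<\infty$, where $t_0>0$. Then $I$ is nonincreasing and convex on $[t_0,\infty)$. If $t_h\ge t_0$ and $t_h\to t$ as $h\downarrow0$, then
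\[
\liminf_{h\downarrow0}\frac{I(t_h)-2I(t_h+h)+I(t_h+2h)}{h^2}>0 .
\]
\end{lemma}

\section{Main results}
\label{SecMain}

\subsection{Dimension three and higher}

\begin{theorem}\label{Thm:Exact} [Proof in Appendix~\ref{AppExact}]
Let $d\ge3$, $0<t_1<t_2<\infty$, and $f\in C^2[t_1,t_2]$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some channel in equilibrium on $\R^d$ has $I=f$ on $[t_1,t_2]$.
\item[(b)] Some Langevin channel on $\R^d$ has $I=f$ on $[t_1,t_2]$.
\item[(c)] $f>0$, $f'<0$, and $f''>0$ on $[t_1,t_2]$.
\end{enumerate}
In this case $f$ is also a uniform limit on $[t_1,t_2]$ of curves $I_\nu$ with $\nu$ tame.
\end{theorem}

Thus the rate of information loss $-I'$, which is the quantity computed in~\cite[Theorem~7]{WJL17}, can be any positive $C^1$ function with negative derivative on $[t_1,t_2]$. A concrete function satisfying (c) is the cubic
\begin{equation}\label{Eq:Cubic}
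f_0(t)=t^3-4t_2^2\,t+4t_2^3,
\end{equation}
whose third derivative has the wrong sign everywhere. Write
\[
\Delta_h^3F(t)=F(t+3h)-3F(t+2h)+3F(t+h)-F(t).
\]
This is nonpositive for $h>0$ whenever $F'''\le0$.

\begin{corollary}\label{Cor:Signs}
Let $d\ge3$.
\begin{enumerate}
\item[(i)] For any $t>0$ and any real sequence with $c_0>0$, $c_1<0$, $c_2>0$, some Langevin channel on $\R^d$ has $I^{(n)}(t)=c_n$ for all $n\ge0$.
\item[(ii)] For some Langevin channel on $\R^d$, the function $I''$ is continuous and nowhere differentiable on $(1,2)$.
\item[(iii)] For some tame $\nu$ on $\R^d$ and some $t,h>0$, we have $\Delta^3_hI_\nu(t)>0$.
\end{enumerate}
\end{corollary}

For (i), Borel's lemma gives a smooth function with these derivatives, and it satisfies (c) near $t$. For (ii), integrate a positive continuous nowhere differentiable function twice, choosing the constants so that (c) holds. For (iii), approximate~\eqref{Eq:Cubic}.

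\subsection{Building blocks}

The proof of Theorem~\ref{Thm:Exact} starts from an Ornstein-Uhlenbeck channel whose curve is nearly zero, and adds convex functions to that curve one at a time. The functions to be added come from finite chains. For a nonnegative $\psi\in C_c^\infty(0,\infty)$, let
\[
g_\psi(t)=\int_0^\infty(\theta-t)_+\,\psi(\theta)\,d\theta,\qquad\text{so that } g_\psi''=\psi .
\]

\begin{lemma}\label{Lem:Chains} [Proof in Appendix~\ref{AppChains}]
For every such $\psi$, there are finite chains $Y_n$ and positive numbers $w_n\to0$ such that $w_nI_{Y_n}\to g_\psi$ in $C^2$ on compact subsets of $(0,\infty)$.
\end{lemma}

The next lemma grafts a microscopic copy of a finite chain onto a given channel. For tame $\nu$, the derivative $I_\nu'$ is locally Lipschitz, and $I_\nu''$ has a nonnegative upper semicontinuous version (Lemma~\ref{Lem:Second} in Appendix~\ref{AppGraft}). We always use that version. Let $H_2$ denote binary entropy.

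\begin{lemma}\label{Lem:Graft} [Proof in Appendix~\ref{AppGraft}]
Let $d\ge3$, let $\nu$ be tame, let $Y$ be a finite chain, and fix $w\in(0,1)$ and $z\in\R^d$. For small $\delta>0$ there are tame densities $\nu_\delta=a_\delta\nu+\beta_\delta$, where $a_\delta\to1-w$ and $\beta_\delta\ge0$ is supported in the unit ball about $z$, such that as $\delta\to0$:
\begin{enumerate}
\item[(i)] $I_{\nu_\delta}(t)\to H_2(w)+(1-w)I_\nu(t)+wI_Y(t)$ for every $t>0$;
\item[(ii)] $\limsup I_{\nu_\delta}''(t_\delta)\le(1-w)I_\nu''(t)+wI_Y''(t)$ whenever $t_\delta\to t>0$.
\end{enumerate}
\end{lemma}

Part (ii) is what makes exact realization possible. It keeps the remainder $f-I$ strictly convex, so that the error of each graft can be corrected by later grafts.

\subsection{Dimensions one and two}

In the plane, trajectories cannot pass over one another, and two trajectories that visit the same point have the same future law from that point. This restricts the information curve, whatever the coefficients are.

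\begin{theorem}\label{Thm:Plane} [Proof in Appendix~\ref{AppPlane}]
There is a universal constant $C$ with the following property. Consider a channel in equilibrium on $\R^d$ with $d\le2$. Let $0<t_0<t_1<t_2$, suppose that $I(t_0)<\infty$, and put
\[
N=\frac{t_2}{t_1-t_0}\,\bigl(2+I(t_0)\bigr).
\]
Then there is a lower semicontinuous $\ell\colon\R^d\to\{0,1,\dots,\infty\}$ such that
\[
F(t)=\E\Big[\min_{0\le r\le t}\ell(X_r)\Big]
\]
is completely monotone and $|I(t)-F(t)|\le C\log N$ for all $t\in[t_1,t_2]$.
\end{theorem}

Roughly, $\ell(x)$ is the amount of information that can survive a visit to $x$. The upper bound on $I$ is a form of data processing. The lower bound says that there is essentially no other way to lose information, and this is the only place where the dimension is used. The theorem is informative when $I$ is large compared with $\log N$.

\begin{corollary}\label{Cor:Sharp}
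Fix $0<t_1<t_2$ and let $f_0$ be as in~\eqref{Eq:Cubic}. For all sufficiently large $K$, no channel in equilibrium with $d\le2$ has $I=Kf_0$ on $[t_1,t_2]$. Hence Theorem~\ref{Thm:Exact} fails for $d\le2$ on every interval.
\end{corollary}

Indeed, let $h=(t_2-t_1)/4$ and apply Theorem~\ref{Thm:Plane} to the times $t_1<t_1+h<t_2$. Since $\Delta_h^3F\le0$, we obtain $6Kh^3=\Delta_h^3I(t_1+h)\le8C\log N=O(\log K)$, which is false for large $K$.

\section{Discussion and future work}
\label{SecDiscussion}

The heuristic behind the conjecture in~\cite{WJL17} is that estimating the input should become harder with time. In equilibrium this is correct, and it gives convexity. Theorem~\ref{Thm:Exact} shows that in dimension three and higher nothing more can be said about a $C^2$ information curve on a bounded window.

Our channels store their information in many deep wells of small total mass. It is natural to ask how many signs survive when $\nu$ is log-concave. In dimensions one and two, we do not know whether $I'''$ can be positive in equilibrium, or whether the error in Theorem~\ref{Thm:Plane} can be made independent of $I(t_0)$. It would also be interesting to characterize information curves on the whole half-line, where the behavior at zero and at infinity must be taken into account.

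\appendices

\section{Proof of Lemma~\ref{Lem:Convex}}
\label{AppConvex}

Monotonicity is the data processing inequality. Extend $X$ to a stationary process indexed by $\R$. For $t\ge t_0$ and $h>0$, let
\[
R=\frac{k_t(X_0,X_t)\,k_{t+2h}(X_{-h},X_{t+h})}{k_{t+h}(X_{-h},X_t)\,k_{t+h}(X_0,X_{t+h})}.
\]
The four logarithms are integrable, and $\E\log R=I(t)-2I(t+h)+I(t+2h)$. The vector $(X_{-h},X_0,X_t,X_{t+h})$ has density $k_h(x',x)k_t(x,y)k_h(y,y')$ with respect to $\nu^{\otimes4}$. Integrating first over $x$ and $y$ by the Chapman-Kolmogorov equation gives $\E[1/R]=\iint k_{t+2h}\,d\nu\,d\nu=1$. Hence
\begin{equation}\label{Eq:SecondDiff}
I(t)-2I(t+h)+I(t+2h)=\E[\log R+R^{-1}-1],
\end{equation}
and the integrand is nonnegative. A monotone midpoint convex function is convex.

Now apply~\eqref{Eq:SecondDiff} at $t_h$. Given $(X_0,X_{t_h})=(x,y)$, the points $X_{-h}$ and $X_{t_h+h}$ are independent outputs of the channel at time $h$ from $x$ and $y$. Their displacements divided by $\sqrt h$ converge in law to $\sigma(x)\xi$ and $\sigma(y)\xi'$, for independent standard Gaussian vectors $\xi,\xi'$. The law of $(X_0,X_{t_h})$ converges in total variation to that of $(X_0,X_t)$.

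Let $A(x,y)$ be the matrix with entries $\partial_{x_i}\partial_{y_j}\log k_t(x,y)$. Since $\log R$ is a mixed difference of a smooth function, Taylor's formula shows that $h^{-1}\log R$ converges in law to $\xi^\top\sigma(X_0)^\top A(X_0,X_t)\sigma(X_t)\xi'$. By Fatou's lemma, the lower limit in the statement is at least
\[
\tfrac12\,\E\big\|\sigma(X_0)^\top A(X_0,X_t)\,\sigma(X_t)\big\|_{\mathrm{HS}}^2 .
\]
If this were zero, $A$ would vanish identically and $k_t$ would be a product of a function of $x$ and a function of $y$. Its marginals would force $k_t\equiv1$. This is impossible, because $P_t$ is injective by the spectral theorem. \qed

\section{Proof of Lemma~\ref{Lem:Chains}}
\label{AppChains}

\subsection{A chain that loses information linearly}

Fix $m\ge1$ and a prime $q$. Consider the random walk $Y$ on $\mathbb F_q^{2m}$ that takes steps at rate $m$, with step
\[
S=c\,(1,b,b^2,\dots,b^{2m-1}),\qquad (b,c)\text{ uniform on }\mathbb F_q^2 .
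\]
The step law is symmetric, so the walk is reversible for the uniform law.

Let $D_j$ be the KL divergence of a sum of $j$ independent steps from the uniform law. The sum takes at most $q^{2j}$ values, so $D_j\ge2(m-j)_+\log q$. Averaging over $c$ shows that each nontrivial Fourier coefficient of $S$ is the probability that $b$ is a root of a nonzero polynomial of degree less than $2m$. It therefore lies in $[0,2m/q]$. By Parseval's identity and the bound $D_j\le\log(1+\chi^2)$,
\[
D_j\le\log\big(1+q^{2m}(2m/q)^{2j}\big)\le2(m-j)_+\log q+2j\log(2m)+\log2 .
\]
Let $n_t\sim\mathrm{Poisson}(mt)$ be the number of steps by time $t$. The usual bounds on the entropy of a mixture give $\E D_{n_t}-H(n_t)\le I_Y(t)\le\E D_{n_t}$. Therefore
\begin{equation}\label{Eq:Hinge}
\lim_{m\to\infty}\lim_{q\to\infty}\frac{I_Y(t)}{2m\log q}=\lim_{m\to\infty}\E(1-n_t/m)_+=(1-t)_+ .
\end{equation}
All the functions in~\eqref{Eq:Hinge} take values in $[0,1]$.

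\subsection{Smoothing}

Let $\mathcal C$ be the closure in $C^2_{\mathrm{loc}}(0,\infty)$ of the set of functions $wI_Y$, with $w>0$ and $Y$ a finite chain. Information curves add under independent products. Hence positive rational combinations of curves have the form $wI_Y$, and $\mathcal C$ is a convex cone. Also $wI_Y=(w/n)I_{Y^n}$, where $Y^n$ consists of $n$ independent copies, so $w$ can always be taken as small as we wish. Rescaling the jump rates shows that $\mathcal C$ is invariant under dilations of time.

Let $\kappa(s)=s^{-3}\psi(1/s)$. For a bounded function $u$, define
\[
u_\kappa(t)=\int u(st)\,\kappa(s)\,ds=\frac1t\int u(r)\,\kappa(r/t)\,dr .
\]
If $u=wI_Y$, the Riemann sums of the first integral converge in $C^2_{\mathrm{loc}}$, so $u_\kappa\in\mathcal C$. The second integral shows that bounded pointwise convergence of $u$ implies $C^2_{\mathrm{loc}}$ convergence of $u_\kappa$. By~\eqref{Eq:Hinge}, we get $u_\kappa\in\mathcal C$ for $u(t)=(1-t)_+$. For this $u$, the substitution $\theta=1/s$ gives $u_\kappa=g_\psi$. \qed

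\section{Proof of Lemma~\ref{Lem:Graft}}
\label{AppGraft}

In this appendix, constants may depend on all the fixed data, but not on $\delta$. Fix compact intervals $\T\subset\T'\subset(0,\infty)$, with $\T$ in the interior of $\T'$. For a function $k$ of time, let $\|k\|=\max_{0\le j\le4}\sup_{\T'}|k^{(j)}|$.

\subsection{A one-sided bound on the second derivative}

A tame density lies between two multiples of a Gaussian density. By the min-max principle and comparison with the Ornstein-Uhlenbeck operator, its Dirichlet form has discrete spectrum, and the number $n_\nu(\lambda)$ of eigenvalues at most $\lambda$ is $O((1+\lambda)^d)$. Consequently the eigenfunction expansion
\begin{equation}\label{Eq:Expansion}
k_t(x,y)=\sum_{j\ge0}e^{-\lambda_jt}\phi_j(x)\phi_j(y)
\end{equation}
converges absolutely in $L^2(\nu\otimes\nu;C^4(\T'))$.

\begin{lemma}\label{Lem:Second}
Every positive $k\in C^4(\T')$ satisfies, on $\T$,
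\begin{equation}\label{Eq:OneSided}
|\Lambda(k)|+\big((\Lambda\circ k)''\big)_+\le C\big(\|k\|^{1/2}+\|k\|^{3/2}\big),
\end{equation}
where $C$ depends only on the intervals. If $\nu$ is tame, then $I_\nu$ is finite, and its distributional second derivative is the function
\[
I_\nu''(t)=\iint\partial_t^2\Lambda(k_t)\,d\nu\,d\nu ,
\]
which is nonnegative, locally bounded, and upper semicontinuous.
\end{lemma}

\begin{proof}
The bound on $|\Lambda(k)|$ is immediate. We have $(\Lambda\circ k)''=k''\log k+k'^2/k$. Let $h_0$ be the distance from $\T$ to the endpoints of $\T'$. For $0<h\le h_0$, Taylor's formula and the positivity of $k(t\pm h)$ give
\[
|k'|\le\frac kh+\frac{\|k\|h}2,\qquad -k''\le\frac{2k}{h^2}+\frac{\|k\|h^2}{12}.
\]
Take $h=h_0(k/\|k\|)^{1/2}$ in the first bound and $h=h_0(k/\|k\|)^{1/4}$ in the second. Then both $|k'|$ and $-k''$ are at most $C(k\|k\|)^{1/2}$. Thus $k'^2/k\le C\|k\|$, which is Glaeser's inequality. Where $k\le1$, we have $k''\log k\le C\|k\|^{1/2}k^{1/2}|\log k|\le C\|k\|^{1/2}$. Where $k\ge1$, we have $k''\log k\le\|k\|^{3/2}$. This proves~\eqref{Eq:OneSided}.

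For tame $\nu$, the right side of~\eqref{Eq:OneSided} is integrable in $(x,y)$ by~\eqref{Eq:Expansion}. Testing against nonnegative smooth functions of $t$ and applying the Fubini-Tonelli theorem identifies the second derivative. It is locally bounded above, and it is upper semicontinuous by Fatou's lemma. It is nonnegative almost everywhere by Lemma~\ref{Lem:Convex}, and hence everywhere.
\end{proof}

\subsection{Wells and tubes}

Let $Y$ have states $1,\dots,n$, stationary masses $p_i>0$, and jump rates $q_{il}$. Put $w_i=wp_i$. For each edge $e=\{i,l\}$ with $q_{il}>0$, put $c_e=wp_iq_{il}$.

Choose distinct points $v_1,\dots,v_n$ on the moment curve in $\R^3\subset\R^d$. The segments joining them meet only at common endpoints. Let $u_{il}$ be the unit vector from $v_i$ toward $v_l$. Take $r>0$ so small that the closed balls of radius $2r$ about the $v_i$ are disjoint from each other and from the nonincident segments. Define the convex \emph{wells}
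\[
B_i=\big\{x:\ |x-v_i|<2r,\ \ \langle x-v_i,u_{il}\rangle<r\text{ for all }l\ne i\big\}.
\]
For an edge $e=\{i,l\}$ of length $L$, define the \emph{tube}
\[
T_e=\{v_i+su_{il}+y:\ -\eta<s<L+\eta,\ y\perp u_{il},\ |y|<\eta\}.
\]
Fix $\eta>0$ small enough that the parts $s<r$ and $s>L-r$ of each tube lie in $B_i$ and $B_l$, that the closures of the middle parts $r\le s\le L-r$ are pairwise disjoint, and that each of these closures avoids the closures of the nonincident wells.

Let $\rho_i$ be a smooth log-concave probability density that is positive exactly on $B_i$. One can take a multiple of $\exp(-\sum1/\chi)$, where $\chi$ ranges over the concave functions whose positivity defines $B_i$. In the same way, let $\omega_e=\alpha_e(s)\gamma_e(y)$ be smooth, log-concave, and positive exactly on $T_e$, normalized so that
\begin{equation}\label{Eq:Conductance}
\int\gamma_e(y)\,dy=1,\qquad\int_r^{L-r}\frac{ds}{\alpha_e(s)}=\frac1{c_e}.
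\end{equation}
Every finite log-concave measure satisfies a Poincar\'e inequality~\cite{Bob99}, so the $\rho_i$ and $\omega_e$ do. Set
\[
\tilde\nu_\delta(x)=(1-w)\nu(x)+\delta^{-d}\sum_iw_i\,\rho_i\Big(\frac{x-z}\delta\Big)+\delta^{2-d}\sum_e\omega_e\Big(\frac{x-z}\delta\Big).
\]
Its total mass is $Z_\delta=1+O(\delta^2)$, and $\nu_\delta=\tilde\nu_\delta/Z_\delta$ is tame and has the required form.

For a function $u$, write $U(x)=u(z+\delta x)$. The squared norm and the energy of $u$ with respect to $\tilde\nu_\delta$ are
\begin{align}
\int u^2\tilde\nu_\delta&=(1-w)\int u^2\nu+\sum_iw_i\int U^2\rho_i+\delta^2\sum_e\int U^2\omega_e,\label{Eq:Norm}\\
\En_\delta(u)&=(1-w)\int|\nabla u|^2\nu+\delta^{-2}\sum_iw_i\int|\nabla U|^2\rho_i+\sum_e\int|\nabla U|^2\omega_e .\label{Eq:Energy}
\end{align}
To compare different values of $\delta$, let $(\Omega,\bar\nu)$ be the disjoint union of $(\R^d,(1-w)\nu)$ and the spaces $(B_i,w_i\rho_i)$. Let $\Pi_\delta\colon\Omega\to\R^d$ be the identity on the first part and $x\mapsto z+\delta x$ on the others. Let $\mathcal H\subset L^2(\bar\nu)$ consist of the pairs $(u,b)$, where $u\in L^2(\nu)$ and the function takes the constant value $b_i$ on $B_i$. On $\mathcal H$, the form
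\[
\En_0(u,b)=(1-w)\int|\nabla u|^2\nu+\sum_{e=\{i,l\}}c_e(b_i-b_l)^2
\]
generates the disjoint union of the original channel and the chain $Y$. Its spectrum is discrete.

\subsection{Convergence of the kernels}

\emph{Step 1: Compactness.} Suppose that~\eqref{Eq:Norm} and~\eqref{Eq:Energy} are bounded for functions $u_\delta$, as $\delta\to0$. We pass to subsequences without changing notation. Since $\nu$ has discrete spectrum, $u_\delta$ converges to some $u$ strongly in $L^2(\nu)$ and weakly in $H^1(\nu)$. By the Poincar\'e inequality for $\rho_i$, the functions $U_\delta$ converge in $L^2(\rho_i)$ to a constant $b_i$.

For $e=\{i,l\}$, both $\rho_i$ and $\omega_e$ are bounded below near $v_i$. The Poincar\'e inequality for $\omega_e$ therefore shows that $U_\delta$ is bounded in $L^2(\omega_e)$, so the last term of~\eqref{Eq:Norm} tends to zero. Moreover, $U_\delta$ has a weak limit in $H^1_{\mathrm{loc}}(T_e)$ that equals $b_i$ for $s<r$ and $b_l$ for $s>L-r$. By the Cauchy-Schwarz inequality along lines parallel to the axis and~\eqref{Eq:Conductance}, this limit has $\omega_e$-energy at least $c_e(b_i-b_l)^2$. Weak lower semicontinuity gives
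\begin{equation}\label{Eq:Liminf}
u_\delta\circ\Pi_\delta\to(u,b)\ \text{ in }L^2(\bar\nu),\qquad\En_0(u,b)\le\liminf\En_\delta(u_\delta).
\end{equation}
Inner products in $L^2(\tilde\nu_\delta)$ of two such sequences converge to the inner product of their limits.

\emph{Step 2: Test functions.} Given $b\in\R^n$, let $U_b$ equal $b_i$ on $B_i$. On the middle part of each tube, let it be the function of $s$ that interpolates these values with derivative proportional to $1/\alpha_e$. Its $\omega_e$-energy is exactly $c_e(b_i-b_l)^2$. By the choice of $r$ and $\eta$, this function is Lipschitz on the union of the wells and tubes. Extend it, linearly in $b$, to a compactly supported Lipschitz function on $\R^d$.

For $u\in C_c^\infty(\R^d\setminus\{z\})$, set $u_\delta=u+U_b((\cdot-z)/\delta)$. The two terms have disjoint supports for small $\delta$. The $\nu$-energy of the second is $O(\delta^{d-2})$, which tends to zero because $d\ge3$. Hence the norm and energy of $u_\delta$ converge to those of $(u,b)$. Such pairs are dense in the domain of $\En_0$, since a point has zero capacity. By the min-max principle, the eigenvalues of $\En_\delta$ and $\En_0$ satisfy
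\begin{equation}\label{Eq:Limsup}
\limsup_{\delta\to0}\lambda_j^\delta\le\lambda_j^0\qquad\text{for every }j .
\end{equation}

\emph{Step 3: Eigenfunctions.} Take any sequence $\delta\to0$. By~\eqref{Eq:Liminf}, \eqref{Eq:Limsup}, and a diagonal argument, along a subsequence each $\lambda_j^\delta$ converges, and the normalized eigenfunctions $\phi_j^\delta\circ\Pi_\delta$ converge to orthonormal functions $\phi_j^0\in\mathcal H$ with
\[
\En_0(\phi_j^0)\le\lim\lambda_j^\delta\le\lambda_j^0 .
\]
Induction on $j$ and the variational principle show that equality holds and that $\phi_j^0$ is an eigenfunction with eigenvalue $\lambda_j^0$. These functions therefore form an eigenbasis of $\mathcal H$.

\emph{Step 4: A uniform eigenvalue count.} Let $n_\delta(\lambda)$ be the number of $j$ with $\lambda_j^\delta\le\lambda$. Let $c>0$ be a lower bound for the spectral gaps of all the $\rho_i$ and $\omega_e$.

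Suppose that $\lambda<c\delta^{-2}$. Let $u\neq0$ be orthogonal in $L^2(\nu)$ to the eigenfunctions of $\nu$ with eigenvalue at most $\lambda$, and let $U$ have mean zero under every $\rho_i$ and $\omega_e$. Comparing~\eqref{Eq:Norm} and~\eqref{Eq:Energy} term by term shows that the Rayleigh quotient of $u$ exceeds $\lambda$. Thus $n_\delta(\lambda)\le n_\nu(\lambda)+C$.

If instead $\lambda\ge c\delta^{-2}$, the bounds $(1-w)\nu\le\tilde\nu_\delta\le C\delta^{-d}\nu$ give $n_\delta(\lambda)\le n_\nu(C\delta^{-d}\lambda)\le n_\nu(C\lambda^{1+d/2})$. So $n_\delta$ has a polynomial bound that is uniform in $\delta$.

Let $k^\delta$ be the transition kernel with respect to $\tilde\nu_\delta$. Step 4 makes the tails of its expansion~\eqref{Eq:Expansion} uniformly small, and Step 3 gives convergence of each term. We conclude that $\|k^\delta\|$ is bounded in $L^2(\tilde\nu_\delta\otimes\tilde\nu_\delta)$, and that
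\begin{equation}\label{Eq:Kernel}
k^\delta\circ(\Pi_\delta\times\Pi_\delta)\to k^0\quad\text{in }L^2\big(\bar\nu\otimes\bar\nu;C^4(\T')\big).
\end{equation}
Here $k^0$ is $(1-w)^{-1}$ times the kernel of $\nu$ on the first part of $\Omega$. It is $w^{-1}$ times the kernel of $Y$ on the wells, and zero between the two. The limit does not depend on the subsequence.

\subsection{Convergence of the information}

Normalizing $\tilde\nu_\delta$ gives
\[
I_{\nu_\delta}(t)=\log Z_\delta+Z_\delta^{-1}\iint\Lambda(k_t^\delta)\,d\tilde\nu_\delta\,d\tilde\nu_\delta,
\]
with the corresponding formula for $I_{\nu_\delta}''$. The measure $\tilde\nu_\delta\otimes\tilde\nu_\delta$ is the image of $\bar\nu\otimes\bar\nu$ plus a positive measure of mass $O(\delta^2)$. By~\eqref{Eq:OneSided}, H\"older's inequality, and the $L^2$ bound on $\|k^\delta\|$, this last measure contributes $o(1)$ to $I_{\nu_\delta}$ and at most $o(1)$ to $I_{\nu_\delta}''$, uniformly on $\T$.

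For the main part, every sequence $\delta\to0$ has a subsequence along which the convergence~\eqref{Eq:Kernel} holds almost everywhere and is dominated in $L^2$. Dominated convergence and~\eqref{Eq:OneSided} give (i), because
\[
\iint\Lambda(k^0_t)\,d\bar\nu\,d\bar\nu=H_2(w)+(1-w)I_\nu(t)+wI_Y(t).
\]
For (ii), choose $\T$ with $t$ in its interior. At each pair of points, $k^0$ is either positive at all times or identically zero. In the first case, $(\Lambda\circ k^\delta)''(t_\delta)$ converges to $(\Lambda\circ k^0)''(t)$. In the second, its upper limit is at most zero by~\eqref{Eq:OneSided}. These functions are bounded above by one integrable function, so Fatou's lemma gives (ii). \qed

\section{Proof of Theorem~\ref{Thm:Exact}}
\label{AppExact}

Clearly (b) implies (a). Assume (a). Lemma~\ref{Lem:Convex} gives $f''>0$, where at the right endpoint we take $t_h=t_2-2h$. If $f(t_2)=0$ or $f'(t_2)=0$, then $I$ is constant on $[t_2,\infty)$, since it is nonnegative, nonincreasing, and convex. This contradicts the same lemma, and (c) follows. It remains to show that (c) implies (b).

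\subsection{One step}

Call a tame density $\nu$ \emph{admissible} if its remainder $r=f-I_\nu$ satisfies
\[
r''>0\ \text{ on }[t_1,t_2],\qquad r'(t_2)<0,\qquad r(t_2)>0 .
\]
Then $0<r\le r(t_1)$ on $[t_1,t_2]$. By~\eqref{Eq:OU}, a Gaussian density with $\alpha$ large is admissible.

We claim that for every admissible $\nu$, every $\eps\in(0,1)$, and every $z\in\R^d$, there is an admissible density $\nu^+=a\nu+\beta$ whose remainder is less than $\eps$, where $1-\eps\le a\le1$ and $\beta\ge0$ is supported in the unit ball about $z$.

The function $r''$ is positive, bounded, and lower semicontinuous on $[t_1,t_2]$. It can therefore be approximated in $L^1$ by smooth functions $0\le\psi_1<r''$ supported in $(t_1,t_2)$. Choose also a smooth $\psi_2\ge0$, compactly supported in $(t_2,\infty)$, such that $\int\psi_2$ is slightly less than $-r'(t_2)$ and $\int(\theta-t_2)\psi_2(\theta)\,d\theta$ is slightly less than $r(t_2)$. With $\psi=\psi_1+\psi_2$, the function $\tilde r=r-g_\psi$ satisfies
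\begin{equation}\label{Eq:Open}
\min_{[t_1,t_2]}\tilde r''>0,\qquad\tilde r'(t_2)<0,\qquad\tilde r(t_2)>0,\qquad\tilde r(t_1)<\eps .
\end{equation}
The last inequality holds when the approximations are close enough, because
\[
\tilde r(t_1)=\tilde r(t_2)-(t_2-t_1)\tilde r'(t_2)+\int_{t_1}^{t_2}(\theta-t_1)\tilde r''(\theta)\,d\theta .
\]

By Lemma~\ref{Lem:Chains}, we can choose $Y$ and $w<\eps$ so that the four inequalities~\eqref{Eq:Open} also hold for $f-H_2(w)-(1-w)I_\nu-wI_Y$. Apply Lemma~\ref{Lem:Graft}. For small $\delta$, they hold for $f-I_{\nu_\delta}$ as well. The first follows from part (ii), compactness, and the continuity of $f''$. The others follow from part (i), since pointwise convergence of convex functions to a differentiable limit implies convergence of their derivatives. This proves the claim, and with it the last sentence of the theorem.

\subsection{Passing to the limit}

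Let $\theta_1,\theta_2,\dots$ be a dense sequence in $[t_1,t_2]$ that includes the endpoints. Start from an admissible $\nu_1$, and put $\eps_0=1/4$ and $R_0=0$. Given an admissible $\nu_n$, make three choices.
\begin{enumerate}
\item Choose $0<\eps_n\le\eps_{n-1}/2$ so that, for each $j\le n$, every joint law within total variation distance $3\eps_n$ of the law of $(X_0,X_{\theta_j})$ under $\nu_n$ has mutual information at least $I_{\nu_n}(\theta_j)-1/n$. This is possible because mutual information is lower semicontinuous.
\item Choose $R_n\ge R_{n-1}+1$ so that the channel $\nu_n$ stays in the ball $\{|x|\le R_n\}$ during $[0,t_2]$ with probability at least $1-\eps_n$.
\item Obtain $\nu_{n+1}=a_n\nu_n+\beta_n$ from the claim, with $\eps=\eps_n$ and $|z|=R_n+2$.
\end{enumerate}

Since $\|\nu_{n+1}-\nu_n\|_1\le2\eps_n$, the densities converge in $L^1$ to a probability density $\nu$. On $\{|x|<R_n+1\}$ we have $\nu=A_n\nu_n$, where $A_n=\prod_{l\ge n}a_l\ge1-2\eps_n$. Thus $\nu$ is smooth and positive, and its drift agrees with that of $\nu_n$ on this ball. On paths that stay in $\{|x|\le R_n\}$ up to time $t_2$, the path law of $\nu$ is $A_n$ times that of $\nu_n$. The two path laws on $[0,t_2]$ are therefore within total variation distance $3\eps_n$.

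We know that $I_{\nu_n}\to f$ uniformly on $[t_1,t_2]$. Lower semicontinuity gives $I_\nu\le f$ there, and the first choice gives $I_\nu(\theta_j)\ge f(\theta_j)$ for every $j$. Since $I_\nu$ is monotone and $f$ is continuous, $I_\nu=f$ on $[t_1,t_2]$. \qed

\section{Proof of Theorem~\ref{Thm:Plane}}
\label{AppPlane}

In this appendix, $C$ and all implied constants are universal. Rescale time so that $t_2=1$, and put $\tau=t_1-t_0$ and $t_*=t_0+\tau/2$. Then $N=(2+I(t_0))/\tau\ge2$ and $1/N\le\tau/2$. Since $I$ is convex, nonincreasing, and nonnegative,
\begin{equation}\label{Eq:Lip}
|I(t)-I(t')|\le2N|t-t'|\qquad\text{for }t,t'\ge t_* .
\end{equation}
Let $\zeta$ be an independent exponential time of mean one. The density of $(X_0,X_\zeta)$ with respect to $\nu\otimes\nu$ is
\[
g(x,y)=\int_0^\infty e^{-r}k_r(x,y)\,dr ,
\]
which is symmetric and lower semicontinuous.

\subsection{Randomizing the time}

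\begin{lemma}\label{Lem:Time}
For $t\in[t_*,2]$, we have $0\le I(t)-\E\log g(X_0,X_t)\le\log N+C$.
\end{lemma}

\begin{proof}
Let $\mu_t$ be the law of $(X_0,X_t)$. We first show that for every measurable $S$,
\begin{equation}\label{Eq:TV}
|\mu_t(S)-\mu_{t'}(S)|\le11N|t-t'|\qquad\text{for }t,t'\ge t_* .
\end{equation}
Let $u\in L^2(\nu)$ be nonnegative and nonzero, let $A$ be measurable, and put $\varphi(z)=\int_AP_zu\,d\nu$. By the spectral theorem, $\varphi$ is analytic in the right half-plane, continuous on its closure, and bounded by $\|u\|_2$. On the positive axis it is bounded by $\|u\|_1$. With $Q=\|u\|_2/\|u\|_1\ge1$, the three-lines theorem in the variable $\log z$ gives $|\varphi(z)|\le\|u\|_1Q^{2|\arg z|/\pi}$. This is at most $e\|u\|_1$ on the circle with center $r>0$ and radius $r/(2+\log Q)$. By Cauchy's estimate,
\begin{equation}\label{Eq:Cauchy}
|\varphi'(r)|\le e\,\|u\|_1\,(2+\log Q)/r .
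\end{equation}

Fix $x$ and split $k_{t_0}(x,\cdot)=\sum_{j\ge1}u_j$, where $u_1$ is the part with values in $(0,e]$, and $u_j$ for $j\ge2$ is the part with values in $(e^{j-1},e^j]$. Let $m_j=\|u_j\|_1$, omitting zero terms. The corresponding ratios satisfy $Q_j^2\le e^j/m_j$. Since $\sum e^{-j}<1$, Gibbs' inequality gives $\sum m_j\log(1/m_j)\le\sum jm_j$. Also $\sum jm_j\le2+D(x)$, where $D(x)=\int\Lambda(k_{t_0}(x,\cdot))\,d\nu$. Hence
\[
\sum_jm_j(2+\log Q_j)\le4+D(x).
\]
Apply~\eqref{Eq:Cauchy} to each $u_j$, with $A$ the section of $S$ at $x$ and $r=t-t_0\ge\tau/2$. Summing over $j$ and integrating over $x$ gives the Lipschitz constant $2e(4+I(t_0))/\tau\le11N$. This proves~\eqref{Eq:TV}.

Now let $S=\{k_t>Kg\}$ and $\alpha=\mu_t(S)$. By~\eqref{Eq:TV}, we have $\mu_r(S)\ge\alpha/2$ for $t\le r\le t+\alpha/(22N)$. Therefore
\[
\frac\alpha K\ge\iint_Sg\,d\nu\,d\nu=\int_0^\infty e^{-r}\mu_r(S)\,dr\ge\frac{e^{-3}\alpha^2}{44N},
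\]
so $\alpha\le CN/K$. Integrating this tail bound gives $\int\log(k_t/g)\,d\mu_t\le\log N+C$. The integral is a KL divergence, so it is nonnegative.
\end{proof}

\subsection{Weakly dependent endpoints force intersections}

We use the Hanani-Tutte theorem~\cite{Tut70} in the following form: if a finite graph is mapped continuously into the plane so that vertex-disjoint edges have disjoint images, then the graph is planar. This form follows from the usual one by a small perturbation to a polygonal drawing in general position. When $d=1$, we regard $\R$ as a subset of the plane.

\begin{lemma}\label{Lem:Cross}
Let $\gamma,\gamma'$ be independent, identically distributed continuous planar paths. Let $E$ be a measurable set of paths with $\Prob(\gamma\in E)=\alpha$. Suppose that the law of the pair of endpoints of $\gamma$, restricted to $\{\gamma\in E\}$, has a density $h\le K$ with respect to $\nu\otimes\nu$. Then
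\[
q:=\Prob(\gamma\in E,\ \gamma'\in E,\ \gamma\text{ and }\gamma'\text{ intersect})\ge\frac{\alpha^3}{81K}.
\]
\end{lemma}

\begin{proof}
Assume $\alpha>0$, and let $n=\lceil8K/\alpha\rceil$. Since $\alpha\le K$, we have $n\le9K/\alpha$. Sample $x_1,\dots,x_n,y_1,\dots,y_n$ independently from $\nu$. Independently for each pair, join $x_i$ to $y_j$ with probability $h(x_i,y_j)/K$. Draw the edge as a sample of $\gamma$ conditioned on $E$ and on these endpoints.

The expected number of edges is $n^2\alpha/K$. Two vertex-disjoint pairs are both joined, by intersecting paths, with probability $q/K^2$. Delete one edge for each such intersecting pair. What remains is a simple planar bipartite graph on $2n$ vertices, so it has at most $4n$ edges. Taking expectations,
\[
\frac{n^2\alpha}K-\frac{n^4q}{2K^2}\le4n\le\frac{n^2\alpha}{2K}.
\]
Thus $q\ge\alpha K/n^2\ge\alpha^3/(81K)$.
\end{proof}

\subsection{The function $\ell$}

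For integers $s\ge1$, let $\eps_s=(N+s)^{-2}$ and
\[
U_s=\Big\{x:\ \int g(x,y)\,\mathbf 1\{g(x,y)>e^s\}\,\nu(dy)>\eps_s\Big\}.
\]
These sets are open by Fatou's lemma. Define $\ell(x)=\sup(\{0\}\cup\{s:x\in U_s\})$. Then $D_s=\{\ell\ge s\}=\bigcup_{j\ge s}U_j$ is open, and
\[
F(t)=\sum_{s\ge1}\Prob\big(X_r\in D_s\text{ for all }r\le t\big).
\]
The $s$th term is $\langle1,P_t^{D_s}1\rangle$, where $P^{D_s}_t$ is the semigroup of the process killed on leaving $D_s$. By reversibility and path continuity, this is a strongly continuous self-adjoint contraction semigroup on $L^2(D_s,\nu)$. The spectral theorem shows that each term is completely monotone, and hence so is $F$.

Put $M=\min_{r\le\zeta}\ell(X_r)$ and $G=\log g(X_0,X_\zeta)$.

\begin{lemma}\label{Lem:Levels}
For all integers $s\ge1$ and all $v\ge0$,
\begin{align}
\Prob(M<s,\ G>s+v)&\le\eps_s+e^{-v},\label{Eq:Up}\\
\Prob(M\ge s,\ G\le s-v)^3&\le Ce^{-v}/\eps_s .\label{Eq:Down}
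\end{align}
\end{lemma}

\begin{proof}
Let $\rho$ be the first time at which $X\notin D_s$. Then $M<s$ exactly when $\rho\le\zeta$. On this event, and given the path up to time $\rho$, the point $X_\zeta$ has density $g(X_\rho,\cdot)$. Since $X_\rho\notin U_s$, the part of this density that exceeds $e^s$ has mass at most $\eps_s$. The set $\{y:g(X_0,y)>e^{s+v}\}$ has $\nu$-measure at most $e^{-s-v}$, so the rest of the density gives it mass at most $e^{-v}$. This proves~\eqref{Eq:Up}.

For~\eqref{Eq:Down}, let $\gamma$ be the trajectory on $[0,\zeta]$, and let
\[
S_j(\gamma)=\{y:\ g(x,y)>e^j\text{ for some }x\in\gamma\}.
\]
For fixed $y$, the process $g(X_r,y)\mathbf 1\{r<\zeta\}$ is a nonnegative supermartingale with initial mean one. If $\gamma$ meets the open set $\{g(\cdot,y)>e^j\}$, it does so at a rational time before $\zeta$. The maximal inequality gives $\Prob(y\in S_j(\gamma))\le e^{-j}$, and therefore $\E\,\nu(S_j(\gamma))\le e^{-j}$.

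Let $(X',\zeta')$ be an independent copy, with trajectory $\gamma'$, and let $\rho'$ be the first time at which $X'$ lies on $\gamma$. If $\rho'\le\zeta'$ and $X'_{\rho'}\in U_j$, then $X'_{\zeta'}\in S_j(\gamma)$ with conditional probability at least $\eps_j$, by the strong Markov property. But $X'_{\zeta'}$ has law $\nu$ and is independent of $\gamma$. Hence
\[
\eps_j\,\Prob(\rho'\le\zeta',\ X'_{\rho'}\in U_j)\le\E\,\nu(S_j(\gamma))\le e^{-j}.
\]
If $M\ge s$, every point of $\gamma$ belongs to some $U_j$ with $j\ge s$. Since $\eps_s/\eps_j\le(1+j-s)^2$, we obtain
\[
\Prob(M\ge s,\ \gamma\text{ and }\gamma'\text{ intersect})\le\sum_{j\ge s}\frac{e^{-j}}{\eps_j}\le\frac{Ce^{-s}}{\eps_s}.
\]
Now apply Lemma~\ref{Lem:Cross} with $E=\{M\ge s,\ G\le s-v\}$ and $K=e^{s-v}$.
\end{proof}

\subsection{Conclusion}

Call $s$ \emph{bad} if the event in~\eqref{Eq:Up} occurs with $v=2\log(N+s)$, or the event in~\eqref{Eq:Down} occurs with $v=8\log(N+s)$. This has probability at most $C(N+s)^{-2}$. The number $B$ of bad levels therefore satisfies $\E B\le C/N$.

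A level $s<G_+-2\log(N+G_+)$ that is not bad satisfies $s\le M$. A level $s\le M$ that is not bad satisfies $s<G_++8\log(N+s)$, and hence $s\le G_++C\log(N+G_+)$. Counting levels gives
\begin{equation}\label{Eq:Count}
|M-G_+|\le C\log(N+G_+)+B .
\end{equation}

Fix $t\in[t_1,1]$, and let $A$ be either $[t-1/N,t]$ or $[t,t+1/N]$. Both lie in $[t_*,2]$. Write $\E_A$ for expectation conditioned on $\zeta\in A$, an event of probability at least $e^{-2}/N$. Then $\E_AB\le C$. Since $\Prob(G\le-v)\le e^{-v}$, we also have $\E_AG_-\le\log N+C$.

By Lemma~\ref{Lem:Time} and~\eqref{Eq:Lip}, $\E_AG=I(t)+O(\log N)$. Thus $\E_AG_+=I(t)+O(\log N)\le CN$, and Jensen's inequality gives $\E_A\log(N+G_+)\le C\log N$. It follows from~\eqref{Eq:Count} that
\[
\E_AM=I(t)+O(\log N).
\]
Finally, $\E_AM$ is a weighted average of the nonincreasing function $F$ over $A$. So $F(t)$ lies between its values for the two choices of $A$, and $|F(t)-I(t)|\le C\log N$. \qed

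\end{document}
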